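# Difference-in-Differences When No Unit Is Even Quasi-Untreated

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study difference-in-differences designs in which all $G$ units start being treated at the same date, with doses that may be bounded away from zero. We leave the size of each unit's effect, and its dependence on the dose, unrestricted, and ask which restrictions on the time profile of effects can replace a control group. Every family of profiles determines a linear subspace $L$. Under parallel trends in moments and a rank condition, every combination of average effects orthogonal to $L$ is identified and can be estimated at the rate $G^{-1/2}$. The estimator requires knowledge of neither the family nor the error distribution. Conversely, with Gaussian errors and overlap, no other combination can be estimated at that rate, even when quasi-untreated units exist. If profiles are drawn from finitely many latent classes, two post-treatment periods suffice, unless all units' effects are proportional to a single profile.

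## 1 Introduction

We consider heterogeneous adoption designs (HADs): units are untreated until some date, after which each receives a positive dose $D$ whose size varies across units. In such designs no unit reveals the outcome's trend without treatment. De Chaisemartin, Ciccia, D'Haultfœuille and Knau (2024, hereafter CCDK) recover that trend from a quasi-untreated group (QUG), made of units with doses arbitrarily close to zero. They thereby identify the weighted average slope (WAS), the average effect divided by the average dose, and estimate it at the rate $G^{-2/5}$. Without a QUG, they obtain the sign of the WAS or an effect relative to the lowest dose. Both results restrict how the size of gains varies with the dose.

The obstacle is simple. If one lowers the untreated trend by a constant and raises every unit's effect by the same constant, the data do not change. When doses are bounded away from zero, bounded slopes also remain bounded.

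This paper shows when a few post-treatment periods remove that obstacle without restricting the size of gains. As an example, suppose that adjustment is lumpy: each unit responds once and for all, in period 1 or in period 2. The date and the size of the response are unobserved and may depend on the dose in any way. The treatment then affects at most one of the first differences $\Delta Y_1$ and $\Delta Y_2$. Let $\nu_1$ and $\nu_2$ be their means without treatment. If the mean and covariance of untreated changes do not vary with doses and effects, $E[(\Delta Y_1-\nu_1)(\Delta Y_2-\nu_2)\mid D]$ is constant, so

$$E[\Delta Y_1\Delta Y_2\mid D]=\text{constant}+\nu_2E[\Delta Y_1\mid D]+\nu_1E[\Delta Y_2\mid D].$$

An instrumental-variable regression thus delivers the untreated trends, provided that the two conditional means on the right and the constant are linearly independent. Geometrically, the effects lie on two lines that cross at zero, and the data reveal the crossing point. We characterize all the profile models in which root-$G$ estimation is possible in this way or any other.

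### Identification and estimation without quasi-untreated units

We write each unit's path of effects as a scalar size times a random profile. The distribution of the profile depends on a latent type. The joint distribution of size, type and dose is unrestricted, which allows for selection on gains and for arbitrary dose-response curves. A *profile model* lists the possible profile distributions. Because sizes are free, the polynomial moment restrictions implied by such a model are generated by homogeneous polynomials. Let $L$ be the space of directions in which these restrictions are invariant under translation.

Under a rank condition, Theorem 1 shows that the untreated trend solves a linear system derived from Euler's identity for homogeneous functions. With moments of high enough order, the system determines the trend up to $L$. It involves only the distribution of the data, so the researcher need not know the profile model. Theorem 2 gives an asymptotically normal estimator converging at the rate $G^{-1/2}$. The rank condition is observable when the model is known, and holds for generic dose-response curves.

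### A converse

Theorem 3 shows that no method can do more at that rate. With Gaussian errors and overlap, a combination of average effects that is not orthogonal to $L$ has no root-$G$ estimator, even in the presence of a QUG. In particular, sign or monotonicity restrictions on effects cannot restore the parametric rate in the setting of CCDK.

### Applications to specific models

Theorem 4 gives a dichotomy for models with finitely many latent classes, whose profile distributions may be unknown and nonparametric. Either all effects are proportional to one profile, in which case the WAS is not identified without a QUG, or $L=\{0\}$. With a single class, Theorem 5 replaces the rank condition by the requirement that three dose groups have linearly independent outcome distributions, and shows that two are not enough.

These results have a price. Our parallel-trends assumption is stronger than that of CCDK, because it bears on higher moments and conditions on gains. We also need at least two post-treatment periods and some restriction on profiles. Theorem 3 shows that root-$G$ estimation is impossible without such a restriction.

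### Related literature and organization of the paper

Fricke (2017) and Callaway, Goodman-Bacon and Sant'Anna (2021) show that comparisons across doses mix causal responses with selection on gains. Sun and Shapiro (2022) show that without an unaffected unit, no estimator is guaranteed to recover an average of unit-specific slopes. Yu (2026) separates level effects from dose responses, and identifies the former using not-yet-treated units. To our knowledge, no earlier work characterizes the restrictions on effect dynamics that can replace such units.

Our setting is related to random coefficient panel models (Chamberlain, 1992; Graham and Powell, 2012; Arellano and Bonhomme, 2012). Botosaru and Powell (2026) study the identification of moments of random coefficients through homogeneous polynomials that vanish on the support of the regressors. Our polynomials restrict latent effects instead, and serve to locate the time effects. Botosaru and Liu (2025) model unit-specific effects as autoregressions with a common coefficient, and their common-timing benchmark has no time effects. Tang (2026) identifies time trends from cross-moments under heterogeneous dynamics, using the outcomes of units that are not yet or never treated.

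We borrow several ideas. Identification through heteroskedasticity is due to Rigobon (2003) and Lewbel (2012), among others. Polynomial moments are corrected for noise by Hausman, Newey, Ichimura and Powell (1991) and Kukush, Markovsky and Van Huffel (2004). Vidal, Ma and Sastry (2005) recover unions of subspaces by differentiating vanishing polynomials. Theorem 3 uses the tangent-space method of Chamberlain (1986) and van der Vaart (1991), which also underlies functional differencing (Bonhomme, 2012). Theorem 5 is in the tradition of Kotlarski (1967).

Section 2 presents the setup. Section 3 covers identification and estimation, Section 4 gives the converse, and Section 5 studies specific models. All proofs are in the appendix.

## 2 Setup

**Panel data.** We observe $G$ units at periods $0,1,\dots,T$. No unit is treated at period 0. From period 1 onwards, each unit receives a dose $D\in(0,\bar d]$. We impose nothing on the lower end of the support of $D$.

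**Treatment and potential outcomes.** Let $Y_t(d)$ be the outcome at $t$ under dose $d$, and let $Y_t=Y_t(D)$. There is no anticipation, so $Y_0=Y_0(0)$. Define three vectors in $\mathbb R^T$ by

$$X_t=Y_t-Y_0,\qquad U_t=Y_t(0)-Y_0(0),\qquad e_t=Y_t(D)-Y_t(0).$$

Then $X=U+e$, and only $(X,D)$ is observed. The untreated trend is $\mu=E[U]$.

**Notation and convention.** We fix an integer $k\ge1$, the highest order of the moments used. $\mathcal P_k$ is the space of polynomials on $\mathbb R^T$ of degree at most $k$. For a multi-index $\alpha$, $x^\alpha$ and $\partial^\alpha$ have their usual meaning. For $c\in\mathbb R^T$, $\partial_c=c'\nabla$.

### 2.1 Assumptions

**Assumption 1** (i.i.d. sample). $(X_g,D_g)_{g=1,\dots,G}$ are i.i.d., and $E|X|^{2k+1}<\infty$.

**Assumption 2** (Parallel trends up to order $k$). $E|U|^k+E|e|^k<\infty$, and $E[U^\alpha\mid D,e]=E[U^\alpha]$ for all $|\alpha|\le k$.

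Assumption 2 holds if untreated changes have finite moments and are independent of doses and effects. It leaves their distribution, including their serial correlation, unrestricted.

A *profile model* is a family $(F_\theta)_{\theta\in\Theta}$ of distributions on $\mathbb R^T$, depending measurably on $\theta$ and having finite moments of the orders considered.

**Assumption 3** (Sizes and profiles). $e=AB$, where $A$ is a random scalar and, for a random type $\theta$, the distribution of $B$ given $(A,\theta,D)$ is $F_\theta$.

The joint distribution of $(A,\theta,D)$ is free. The content of Assumption 3 therefore depends entirely on the model:

- *No restriction.* If the $F_\theta$ are all the point masses in the unit ball, the assumption always holds.
- *Lumpy adjustment.* The example in the introduction has two point masses, at $(1,1)$ and $(0,1)$.
- *Latent classes.* $\Theta$ has $J$ elements and the $F_\theta$ are unknown. For instance, with $J=1$ and $B=(1,R)$, the first-period effect is unrestricted, and it is then multiplied by a random factor $R$ independent of that effect and of the dose.

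### 2.2 The subspace associated with a model

Let $\mathcal H_j$ be the space of homogeneous polynomials $P$ of degree $j$ such that $\int P\,dF_\theta=0$ for all $\theta$. In particular, $\mathcal H_0=\{0\}$. Let

$$\mathcal H=\mathcal H_0\oplus\dots\oplus\mathcal H_k,\qquad r_j=\binom{T+j-1}{j}-\dim\mathcal H_j.$$

Thus $r_j$ is the dimension spanned by the arrays of $j$-th moments of the $F_\theta$. Define

$$L_k=\{c\in\mathbb R^T:\ \partial_c\mathcal H_j\subset\mathcal H_{j-1}\text{ for }j=1,\dots,k\},\qquad L=\bigcap_{k\ge1}L_k.$$

The $L_k$ form a decreasing sequence of subspaces, so $L_k=L$ for $k$ large enough.

Assumption 3 implies $E[P(e)\mid D]=0$ for all $P\in\mathcal H$. Our last assumption says that there are no accidental restrictions of this form. Let $z(D)$ be a bounded vector of instruments, such as indicators of dose intervals.

**Assumption 4** (Rank condition). If $P\in\mathcal P_k$ and $E[z(D)P(e)]=0$, then $P\in\mathcal H$.

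## 3 Identification and estimation

### 3.1 Target parameter

Our target is the vector of period-specific WAS parameters of CCDK:

$$\mathrm{WAS}=\frac{E[e]}{E[D]}=\frac{E[X]-\mu}{E[D]}.\tag{1}$$

Learning $v'\mathrm{WAS}$, for $v\in\mathbb R^T$, is equivalent to learning $v'\mu$.

### 3.2 Identification

Let $M$ be the linear map $Q\mapsto E[z(D)Q(X)]$ on $\mathcal P_k$. Consider the following linear system in the unknowns $(\gamma_\alpha)_{1\le|\alpha|\le k}$:

$$E\big[z(D)\,X'\nabla Q(X)\big]=\sum_{1\le|\alpha|\le k}\gamma_\alpha\,E\big[z(D)\,\partial^\alpha Q(X)\big]\quad\text{for all }Q\in\ker M.\tag{2}$$

It depends only on the distribution of $(X,D)$. Let $\gamma^{(1)}\in\mathbb R^T$ collect the coefficients of the first derivatives.

**Theorem 1.** *Suppose that Assumptions 2–4 hold.*

1. *System (2) has a solution, and the set of values of $\gamma^{(1)}$ across its solutions is $\mu+L_k$.*
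2. *Consider all distributions of $(U,e,D)$ that generate the observed distribution and satisfy Assumptions 2–4 for some profile model. The set of their untreated trends is exactly $\mu+L_k$.*

*Hence, with the profile model unknown, $v'\mathrm{WAS}$ is identified if and only if $v\perp L_k$.*

Here is the intuition. By Euler's identity, $P\mapsto x'\nabla P$ maps $\mathcal H$ into itself. If $U$ were constant, the corresponding operator for the observed outcomes would be $Q\mapsto(x-\mu)'\nabla Q$, which is (2) with $\gamma^{(1)}=\mu$. Randomness in $U$ only adds derivatives of order two or more, so its distribution need not be known.

### 3.3 Assessing the assumptions

**Proposition 1.** *Under Assumptions 2 and 3, $\operatorname{rank}M\le\sum_{j=0}^kr_j$, with equality if and only if Assumption 4 holds.*

When the model is known, Assumption 4 is therefore a property of the observed distribution. If one only knows that there are at most $J$ classes, it holds whenever

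$$\operatorname{rank}M=\sum_{j=0}^k\min\left\{J,\binom{T+j-1}{j}\right\}.$$

With $J=1$ and $k=2$, this requires a rank of three. In both cases, Assumption 4 then holds automatically for every explanation of the data within the model or class of models considered.

When nothing is known about the model, the data cannot verify Assumption 4. The next result shows that it holds for generic dose-response curves.

**Proposition 2.** *Suppose that $D$ has no atom. Let $\tilde e$ satisfy Assumption 3 and $E|\tilde e|^k<\infty$. Suppose that every homogeneous $P\in\mathcal P_k$ with $E[P(\tilde e)\mid D]=0$ belongs to $\mathcal H$. Then there are distinct doses $d_1,\dots,d_N$ and a nonzero polynomial $\pi$ with the following property. If $s$ is continuous on $[0,\bar d]$ and $\pi(s(d_1),\dots,s(d_N))\ne0$, then $e=s(D)\tilde e$ satisfies Assumptions 3 and 4, with $z$ the indicators of any sufficiently fine partition of doses into intervals.*

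Such functions $s$ form an open dense subset of $C[0,\bar d]$. The premise on homogeneous polynomials can always be met, by taking as the model the conditional distributions of $\tilde e$ given $D$. Doing so does not increase any $r_j$.

**Testable implications.** The solvability of (2) is a restriction on the data. Assumption 2 also has pre-trend implications. If $k\ge2$ and it extends to an earlier change $U_{-1}=Y_{-1}-Y_0$, then the mean and variance of $U_{-1}$ given $D$, and $\operatorname{Cov}(U_{-1},X\mid D)$, do not depend on $D$.

**Why Assumption 2 conditions on effects.** Take one class, with $U$ independent of $(A,B,D)$. For any scalar $a$,

$$X=(U+aB)+(A-a)B,$$

and $U+aB$ is independent of $D$. Parallel trends across doses alone, even in distribution, would therefore leave $\mu$ undetermined in the direction $E[B]$.

### 3.4 Estimation and inference

Represent polynomials by their coefficients in the monomial basis, so that $M$ becomes a matrix. Let $\mathsf E$ and $\mathsf D_\alpha$ be the matrices of $Q\mapsto x'\nabla Q$ and $Q\mapsto\partial^\alpha Q$. For a matrix $N$, let $N^\dagger$ be the Moore–Penrose inverse computed after setting the singular values below $G^{-1/4}$ to zero. The estimator has three steps.

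1. Compute the sample analogue $\widehat M$ of $M$, and $\widehat\Pi=I-\widehat M^\dagger\widehat M$.
2. Let $\widehat y=\operatorname{vec}(\widehat M\mathsf E\widehat\Pi)$, and let $\widehat W$ be the matrix with columns $\operatorname{vec}(\widehat M\mathsf D_\alpha\widehat\Pi)$, $1\le|\alpha|\le k$.
3. Let $\widehat\mu$ collect the first-derivative coefficients of $\widehat W^\dagger\widehat y$, and set $\widehat{\mathrm{WAS}}=(\bar X-\widehat\mu)/\bar D$.

Fix a data generating process (DGP) $\mathbb P$. We say that a sequence $(\mathbb P_G)$ is *local* to $\mathbb P$ if three conditions hold. Each $\mathbb P_G$ satisfies Assumptions 1–3 with the same profile model as $\mathbb P$. The distribution of $(X,D)$ under $\mathbb P_G$ converges in total variation to that under $\mathbb P$. Finally, $\sup_GE_G|X|^{2k+1}<\infty$. We write $\mathrm{WAS}_G$ for the target under $\mathbb P_G$.

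**Theorem 2.** *Suppose that $\mathbb P$ satisfies Assumptions 1–4 and that $v\perp L_k$. There is $V<\infty$ such that, along every sequence local to $\mathbb P$,*

$$\sqrt G\,v'(\widehat{\mathrm{WAS}}-\mathrm{WAS}_G)\xrightarrow{d}\mathcal N(0,V).$$

*The delta-method variance estimator $\widehat V$, computed holding the two estimated ranks fixed, is consistent for $V$.*

When $V>0$, the usual Wald interval therefore has the correct asymptotic coverage. The result is local: it does not cover sequences approaching a DGP at which the rank condition fails.

## 4 What cannot be learned at the parametric rate?

Theorems 1 and 2 use only polynomial moments. One might hope that other features of the data, or a QUG, would give root-$G$ estimators of further parameters. We show that they do not, at any DGP satisfying the following condition.

**Assumption 5** (Gaussian errors and overlap).

1. $U\sim\mathcal N(\mu,\Sigma)$, with $\Sigma$ nonsingular, independently of $(A,\theta,B,D)$.
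2. $A$ is bounded, $\Theta$ is a separable metric space, $\theta\mapsto F_\theta$ is weakly continuous, and all the $F_\theta$ are supported in one bounded set.
3. Almost surely, the distribution of $\theta$ given $D$ has support $\Theta$, and that of $A$ given $(\theta,D)$ has infinite support.

**Theorem 3.** *Suppose that $\mathbb P$ satisfies Assumptions 1, 3 and 5, and that $v$ is not orthogonal to $L$. There is a sequence $(\mathbb P_G)$ local to $\mathbb P$ such that*

$$\sqrt G\,|v'(\mathrm{WAS}_G-\mathrm{WAS})|\to\infty,$$

*while the total variation distance between the distributions of the whole sample under $\mathbb P_G$ and $\mathbb P$ tends to zero. Under $\mathbb P_G$, the distributions of $D$ and of $U-E[U]$ are unchanged, and that of $(e,D)$ has the same null sets as under $\mathbb P$.*

The last sentence implies that the obstruction survives knowledge of the model, of the error distribution and of the dose distribution. It also survives the existence of a QUG, and any almost-sure restriction on effects that $\mathbb P$ satisfies, such as a sign restriction or a bound on slopes.

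Say that $v'\mathrm{WAS}$ is *root-$G$ estimable at $\mathbb P$* if some estimator has an error that is $O_P(G^{-1/2})$ along every sequence local to $\mathbb P$. Theorems 2 and 3 give our main characterization.

**Corollary 1.** *Suppose that $\mathbb P$ satisfies Assumptions 1–5, with $k$ such that $L_k=L$. Then $v'\mathrm{WAS}$ is root-$G$ estimable at $\mathbb P$ if and only if $v\perp L$. When it is, the estimator of Section 3.4 attains that rate.*

Assumptions 4 and 5 are compatible. For instance, take finitely many classes with bounded profiles, whose probabilities given $D$ are positive and linearly independent functions of an atomless dose. Let $A$ be $s(D)$ times an independent uniform variable on $[1,2]$. By Proposition 2, both assumptions hold for generic positive $s$.

## 5 Applications to specific models

### 5.1 Latent classes

**Theorem 4.** *Suppose that $r_{2J}\le J$, as is the case if $\Theta$ has at most $J$ elements. Then either $L_{2J}=\{0\}$, or all the $F_\theta$ are concentrated on a single line through the origin.*

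In the second case, $e$ is proportional to a fixed vector $b\neq0$. For any scalar $a$, the pair $(U+ab,\,e-ab)$ generates the same data and has a single class, so the class structure does not identify the WAS.

In every other case, under Assumptions 1–4 with $k=2J$, the whole vector WAS is identified and root-$G$ estimable. Two post-treatment periods suffice, however large $J$ is. The class distributions need not be known, and both class membership and the size of gains may depend arbitrarily on the dose.

### 5.2 Unrestricted selection on profiles

Now let $\Theta\subset\mathbb R^T$, and let $F_\theta$ be the point mass at $\theta$. Assumption 3 then only says that $e$ belongs to the cone $\mathcal C=\{a\theta:a\in\mathbb R,\ \theta\in\Theta\}$. It places no restriction on selection. Let $\mathcal Z$ be the set of common zeros of the polynomials that vanish on $\mathcal C$.

**Proposition 3.** *$L=\{c:\mathcal Z+\mathbb Rc=\mathcal Z\}$. In particular, $L=\mathbb R^T$ if $\mathcal C$ has an interior point. If $\mathcal C$ is a finite union of subspaces, none contained in another, $L$ is their intersection.*

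This gives the following classification.

| Restriction on each unit's path of effects | $L$ |
|---|---|
| None, as in CCDK | $\mathbb R^T$ |
| Constant sign, or monotone over time | $\mathbb R^T$ |
| One linear factor model | The factor space |
| Several linear factor models, with latent membership | The intersection of the factor spaces |
| A single step at an unobserved date, $T\ge2$ | $\{0\}$ |

Lowering the dimension of effects is thus not sufficient. In a linear factor model, the only root-$G$ estimable combinations are those that the model sets to zero.

### 5.3 One class, without the rank condition

Let $T=2$, and suppose that

$$e=(A,RA)',\qquad E[R\mid A,D]=\rho,\qquad \operatorname{Var}(R\mid A,D)=\omega^2.\tag{3}$$

Let $Z=X_2-\rho X_1$. If $U$ is independent of $(A,R,D)$, then $E[Z\mid D]=\mu_2-\rho\mu_1$, and

$$E[Z^2\mid D]=\text{constant}+\omega^2E[X_1^2\mid D]-2\omega^2\mu_1E[X_1\mid D].$$

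Two instrumental-variable regressions thus give $\mu$ when $\omega>0$ and the functions $1$, $E[X_1\mid D]$ and $E[X_1^2\mid D]$ are linearly independent. For identification, much less is needed.

**Theorem 5.** *Consider the DGPs satisfying (3), with $A$ bounded and $U$ square integrable and independent of $(A,R,D)$. Suppose that there are three sets of doses, each of positive probability, given which the distributions of $X_1$ are linearly independent. Then $\omega$ is identified, and the WAS is identified if and only if $\omega>0$. In that case, the distribution of $e_1$ given $D$ is also identified. With "two" in place of "three", the WAS may fail to be identified when $\omega>0$.*

Random growth of effects therefore identifies more than their mean. It also reveals, at each dose, the share of units that are harmed in the first period.

## 6 Conclusion

We have characterized the restrictions on effect profiles that can replace untreated and quasi-untreated units when the size of gains is unrestricted. Root-$G$ estimation is governed by one subspace, and one estimator attains that rate for all the models satisfying the rank condition. In latent-class models, the only obstruction is that all units share the same profile.

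Our results are asymptotic, and we have not studied finite-sample performance. High-order moments of a scalar dose can be nearly collinear, so the low-order regressions in the introduction and in Section 5.3 are the natural starting point for applications. Inference that remains valid near failures of the rank condition is left for future work.

## Appendix: Proofs

### A.1 Proposition 1

For $Q\in\mathcal P_k$, let $(CQ)(x)=E[Q(x+U)]$. Let $\kappa_\alpha$ be the cumulants of $U$, and let $K(t)=\sum_{1\le|\alpha|\le k}\kappa_\alpha t^\alpha/\alpha!$. By Taylor's formula and the definition of cumulants, on $\mathcal P_k$,

$$C=\sum_{|\alpha|\le k}\frac{E[U^\alpha]}{\alpha!}\,\partial^\alpha=\exp(K(\partial)).$$

Thus $C$ is invertible and commutes with derivatives. By Assumption 2, $E[Q(X)\mid D,e]=(CQ)(e)$. Letting $\mathcal I=\{P\in\mathcal P_k:E[z(D)P(e)]=0\}$, we obtain

$$\ker M=C^{-1}\mathcal I.\tag{4}$$

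If $P$ is homogeneous of degree $j$, Assumption 3 gives $E[P(e)\mid A,\theta,D]=A^j\int P\,dF_\theta$. Hence $\mathcal H\subset\mathcal I$, and Assumption 4 says that $\mathcal H=\mathcal I$. The result follows because $\operatorname{rank}M$ is the codimension of $\mathcal I$, and $\sum_jr_j$ is that of $\mathcal H$. ∎

### A.2 Theorem 1

*Point 1.* Let $\mathcal EQ=x'\nabla Q$ and $\gamma(\partial)=\sum_\alpha\gamma_\alpha\partial^\alpha$. System (2) says that $\mathcal E-\gamma(\partial)$ maps $\ker M$ into itself.

Evaluating on monomials gives $\mathcal E\partial^\alpha=\partial^\alpha\mathcal E-|\alpha|\partial^\alpha$. Therefore $\mathcal Ef(\partial)=f(\partial)\mathcal E-(t'\nabla f)(\partial)$ on $\mathcal P_k$, for any formal power series $f(t)$. With $f=\exp K$, we have $t'\nabla f=f\cdot t'\nabla K$, so

$$\mathcal EC=C\,(\mathcal E-\gamma^0(\partial)),\qquad \gamma^0_\alpha=|\alpha|\,\kappa_\alpha/\alpha!.$$

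Take $Q\in\ker M$. By (4), $CQ\in\mathcal H$. Since $\mathcal E$ multiplies each element of $\mathcal H_j$ by $j$, $\mathcal ECQ\in\mathcal H$. By the last display and (4), $(\mathcal E-\gamma^0(\partial))Q\in\ker M$. Thus $\gamma^0$ solves (2), and its first-order part is $\mu$.

Next, $\gamma^0+\delta$ solves (2) if and only if $\delta(\partial)$ maps $\ker M$ into itself. As $C$ commutes with $\delta(\partial)$, this is equivalent to

$$\delta(\partial)\mathcal H\subset\mathcal H.\tag{5}$$

Suppose that (5) holds and $P\in\mathcal H_j$. The homogeneous component of degree $j-1$ of $\delta(\partial)P$ is $\partial_{\delta^{(1)}}P$, which must then lie in $\mathcal H_{j-1}$. So $\delta^{(1)}\in L_k$. Conversely, $\delta(\partial)=\partial_c$ satisfies (5) for every $c\in L_k$.

*Point 2.* All the distributions considered give the same system (2). By Point 1, their trends belong to $\mu+L_k$.

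Conversely, take $c\in L_k$, and let $U^*=U+c$ and $e^*=e-c$. These generate the same data and satisfy Assumption 2. The translation $P\mapsto P(\cdot-c)$ equals $\exp(-\partial_c)$, so it maps $\mathcal H$ onto itself. Consequently, $E[P(e^*)\mid D]=0$ for all $P\in\mathcal H$, and $E[z(D)P(e^*)]=0$ only if $P\in\mathcal H$.

Take $A=1$ and $\theta=D$, and use as the model the conditional distributions of $e^*$ given $D=d$. Discard a null set of doses so that these distributions have finite $k$-th moments and integrate a basis of $\mathcal H$ to zero. This model has the same spaces $\mathcal H_j$, $j\le k$, so Assumptions 3 and 4 hold. Its trend is $\mu+c$. The last claim follows from (1). ∎

### A.3 Proposition 2

Assumption 3 is preserved because $s(D)$ can be absorbed into $A$. For each $j\le k$, choose homogeneous polynomials $P_{j1},\dots,P_{jr_j}$ of degree $j$ that span a complement of $\mathcal H_j$. Let $f_{jl}(d)=E[P_{jl}(\tilde e)\mid D=d]$, and let $f$ stack these $N=\sum_jr_j$ functions. By hypothesis, for each $j$, the variables $f_{j1}(D),\dots,f_{jr_j}(D)$ are linearly independent.

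Let $\mathcal S$ be the support of $(D,f(D))$. Since $D$ has no atom, the $j$-th blocks of the points of $\mathcal S$ span $\mathbb R^{r_j}$, even after excluding finitely many doses. We can thus choose $N$ points $(d_i,f^i)\in\mathcal S$ with distinct doses, split into groups $I_0,\dots,I_k$ of sizes $r_0,\dots,r_k$, such that each matrix $(f^i_{jl})_{i\in I_j,\,l\le r_j}$ is nonsingular. Define

$$\pi(s_1,\dots,s_N)=\det\big(s_i^{\,j}f^i_{jl}\big)_{i,\,(j,l)}.$$

By the Laplace expansion, the coefficient of $\prod_j\prod_{i\in I_j}s_i^{\,j}$ is, up to sign, the product of the determinants of those matrices. Hence $\pi$ is not the zero polynomial.

Suppose that $\pi(s(d_1),\dots,s(d_N))\ne0$, and that $\sum_{j,l}b_{jl}\,s(D)^jf_{jl}(D)=0$ almost surely. By continuity this relation holds on $\mathcal S$, and evaluating it at the $N$ points gives $b=0$. Thus the variables $E[P_{jl}(e)\mid D]=s(D)^jf_{jl}(D)$ are linearly independent in $L^1$.

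Their conditional expectations given a partition into intervals converge to them in $L^1$ as the mesh tends to zero. These conditional expectations are therefore linearly independent for fine enough partitions, which is Assumption 4. ∎

### A.4 Theorem 2

*Smoothness.* Fix a matrix $N_0$. Let $f$ equal $0$ near zero, and $1/\lambda$ near each positive eigenvalue $\lambda$ of $N_0'N_0$. By the contour-integral formula for $f(N'N)$, the map $N\mapsto f(N'N)N'$ is smooth near $N_0$. At nearby matrices with the same rank as $N_0$, it equals the Moore–Penrose inverse $N^+$.

Suppose that $N_G\to N_0$, $\operatorname{rank}N_G=\operatorname{rank}N_0$, and $\widehat N-N_G=O_P(G^{-1/2})$. By Weyl's inequality, the leading $\operatorname{rank}N_0$ singular values of $\widehat N$ stay away from zero, and the others are $O_P(G^{-1/2})$. Hence, with probability tending to one,

$$\widehat N^\dagger=f(\widehat N'\widehat N)\widehat N'.\tag{6}$$

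*Constant ranks.* Let $\xi$ stack $X$, $D$, and the entries of $z(D)X^\alpha$ for $|\alpha|\le k$. Along a local sequence, $\xi$ has uniformly bounded moments of order $2+1/k$. Its mean and variance thus converge to those under $\mathbb P$, and Lyapunov's central limit theorem applies to $\bar\xi$. In particular, $M_G\to M$ and $\widehat M-M_G=O_P(G^{-1/2})$.

Rank is lower semicontinuous, and $\operatorname{rank}M_G\le\operatorname{rank}M$ by Proposition 1. So for large $G$ the two ranks are equal, and $\mathbb P_G$ satisfies Assumption 4. Let $W_G$ and $y_G$ be the population versions of $\widehat W$ and $\widehat y$, computed with the projector $I-M_G^+M_G$. System (2) under $\mathbb P_G$ reads $W_G\gamma=y_G$. By (5), the kernel of $W_G$ depends only on $\mathcal H$, so its rank is the same as under $\mathbb P$.

*Conclusion.* Apply (6) first to $\widehat M$. This shows that $\widehat W$ and $\widehat y$ are smooth functions of $\widehat M$ with probability tending to one, and that $\widehat W-W_G=O_P(G^{-1/2})$. Then apply (6) to $\widehat W$. We obtain a fixed function $h$, smooth near $E[\xi]$, such that $v'\widehat{\mathrm{WAS}}=h(\bar\xi)$ with probability tending to one.

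Moreover, $W_G^+y_G$ solves (2). By Theorem 1, its first-order part lies in $\mu_G+L_k$. Since $v\perp L_k$, we get $h(E_G[\xi])=v'\mathrm{WAS}_G$. The delta method gives the limit, with $V=\nabla h'\operatorname{Var}(\xi)\nabla h$ evaluated under $\mathbb P$. The moment bound also makes the sample variance of $\xi$ consistent, and hence $\widehat V$. ∎

### A.5 Theorem 3

Choose $c\in L$ with $v'c\ne0$. Let $O=(X,D)$ and $\Xi=(A,\theta,D)$, and define

$$\sigma=c'\Sigma^{-1}(U-\mu),\qquad S=E[\sigma\mid O].$$

Let $\mathcal T$ be the closure in $L^2(\mathbb P)$ of the variables $E[h(\Xi)\mid O]$, where $h$ is bounded and $E[h(\Xi)\mid D]=0$.

*Step 1: $S\in\mathcal T$.* Let $\psi(X,D)$ be the residual from the projection of $S$ on $\mathcal T$. Both $S$ and the elements of $\mathcal T$ have mean zero given $D$, so $\psi$ does too. Writing any bounded $h$ as $(h-E[h\mid D])+E[h\mid D]$, we get $E[\psi h(\Xi)]=0$. Hence $E[\psi\mid\Xi]=0$.

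Let $\phi$ be the $\mathcal N(0,\Sigma)$ density, and define

$$\Psi_d(x)=\int\psi(y,d)\,\phi(y-\mu-x)\,dy.$$

Since $e$ is bounded, the density of $X$ given $D=d$ is at least $C_0^{-1}\exp(-C_0|y|)\phi(y-\mu)$ for some constant $C_0$. For almost every $d$, $\psi(\cdot,d)$ is square integrable against that density. By the Cauchy–Schwarz inequality,

$$\int|\psi(y,d)|\exp(r|y|)\,\phi(y-\mu)\,dy<\infty\quad\text{for all }r.$$

Thus $\Psi_d$ extends to an entire function on $\mathbb C^T$. Write $\Psi_d=\sum_j\Psi_{d,j}$, where $\Psi_{d,j}$ is a homogeneous polynomial of degree $j$. This series and its derivatives converge uniformly on bounded sets.

By the independence of $U$,

$$E[\psi\mid\Xi,B]=\Psi_D(AB),\qquad E[\psi\sigma\mid\Xi,B]=(\partial_c\Psi_D)(AB).$$

The first identity gives

$$0=E[\psi\mid\Xi]=\sum_{j\ge0}A^j\int\Psi_{D,j}\,dF_\theta.$$

For almost every $(\theta,D)$, the right-hand side is an entire function of $A$ that vanishes on an infinite bounded set, namely the conditional support of $A$. All its coefficients are therefore zero. For almost every $d$, the continuous function $\theta\mapsto\int\Psi_{d,j}\,dF_\theta$ then vanishes on the conditional support of $\theta$, which is $\Theta$. That is, $\Psi_{d,j}\in\mathcal H_j$ for all $j$.

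Since $c\in L$, it follows that $\partial_c\Psi_{d,j}\in\mathcal H_{j-1}$. The second identity now gives

$$E[\psi\sigma\mid\Xi]=\sum_{j\ge1}A^{j-1}\int\partial_c\Psi_{D,j}\,dF_\theta=0.$$

Therefore $E[\psi^2]=E[\psi S]=E[\psi\sigma]=0$, and $S\in\mathcal T$.

*Step 2: construction of the sequence.* For each integer $m\ge1$, Step 1 provides a bounded $h_m(\Xi)$ with $E[h_m\mid D]=0$ and

$$\|S+E[h_m\mid O]\|_2\le m^{-2}.$$

For small $\lambda$, define $\mathbb P^{m,\lambda}$ by moving the mean of $U$ to $\mu+\lambda c$ and multiplying the density of $\Xi$ by $1+\lambda h_m$. The distribution of $B$ given $\Xi$ is unchanged. This preserves Assumptions 2 and 3 and the distribution of $D$.

The likelihood ratio for the latent variables is

$$(1+\lambda h_m)\exp\big(\lambda\sigma-\lambda^2E[\sigma^2]/2\big)=1+\lambda(h_m+\sigma)+O(\lambda^2)$$

in $L^2$. The likelihood ratio $\ell$ for $O$ is its conditional expectation given $O$. So for fixed $m$,

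$$\chi:=\|\ell-1\|_2\le|\lambda|m^{-2}+O(\lambda^2).$$

Take $\lambda=m/\sqrt G$. For fixed $m$ and $G$ large enough,

$$|\lambda|\le1,\qquad |\lambda h_m|\le1/2,\qquad \chi\le\frac{2}{m\sqrt G}.$$

Let $m=m_G\to\infty$ slowly enough for these inequalities to hold for all large $G$, and let $\mathbb P_G$ be the resulting DGP. The sequence is local to $\mathbb P$, and it has the properties in the last sentence of the theorem.

The total variation distance between the two sample distributions is at most $\{(1+\chi^2)^G-1\}^{1/2}$, which tends to zero. By the Cauchy–Schwarz inequality, $|E_G[v'X]-E[v'X]|\le\chi\operatorname{Var}(v'X)^{1/2}$. By (1),

$$\sqrt G\,E[D]\,|v'(\mathrm{WAS}_G-\mathrm{WAS})|\ \ge\ m_G|v'c|-\frac{2\operatorname{Var}(v'X)^{1/2}}{m_G}\ \to\ \infty.\qquad∎$$

*Corollary 1.* Sufficiency is Theorem 2. If $v$ is not orthogonal to $L$, an estimator with an $O_P(G^{-1/2})$ error under both $\mathbb P$ and $(\mathbb P_G)$ would distinguish them with probability tending to one. This contradicts Theorem 3. ∎

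### A.6 Theorem 4

For $t\in\mathbb R^T$, let $S_{j,\theta}(t)=\int(t'b)^jF_\theta(db)$, and let $V_j$ be the span of these polynomials over $\theta$. On homogeneous polynomials of degree $j$, the pairing $\langle P,S\rangle=P(\partial)S/j!$ is nondegenerate and satisfies $\langle P,(t'b)^j\rangle=P(b)$. Thus $\mathcal H_j$ is the annihilator of $V_j$, and $\dim V_j=r_j$.

Differentiate the last identity with respect to $b$ in the direction $c$, and integrate against $F_\theta$. This gives

$$j\,\langle P,(c't)\,S_{j-1,\theta}\rangle=\int\partial_cP\,dF_\theta.$$

Hence $c\in L_k$ if and only if $(c't)V_{j-1}\subset V_j$ for $j=1,\dots,k$.

Suppose that $L_{2J}$ contains a unit vector $c$, and that some $F_\theta$ is not concentrated on $\mathbb Rc$. Then there is $u\perp c$ such that $S_{2i,\theta}(u)>0$ for $i=0,\dots,J$. By the preceding characterization, the $J+1$ polynomials

$$(c't)^{2J-2i}S_{2i,\theta}(t),\qquad i=0,\dots,J,$$

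belong to $V_{2J}$. On the line $t=u+\lambda c$, the $i$-th of them vanishes at $\lambda=0$ to order exactly $2J-2i$. They are therefore linearly independent, which contradicts $r_{2J}\le J$. ∎

### A.7 Proposition 3

A polynomial vanishes on the cone $\mathcal C$ if and only if all its homogeneous components do. Thus $\bigoplus_{j\ge0}\mathcal H_j$ is the set of polynomials vanishing on $\mathcal C$, or equivalently on $\mathcal Z$.

If $c\in L$, this set is stable under $\exp(\lambda\partial_c)$ for all $\lambda$, so $\mathcal Z+\mathbb Rc=\mathcal Z$. Conversely, if $\mathcal Z+\mathbb Rc=\mathcal Z$ and $P$ vanishes on $\mathcal Z$, so does $\partial_cP$. Hence $c\in L$.

If $\mathcal C$ has an interior point, then $\mathcal Z=\mathbb R^T$. If $\mathcal C$ is a finite union of subspaces $E_i$, then $\mathcal Z=\mathcal C$. For $c\in L$, the subspace $E_i+\mathbb Rc$ lies in that union, hence in a single $E_l$. As no subspace contains another, $l=i$ and $c\in E_i$. The reverse inclusion is immediate. ∎

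### A.8 Theorem 5

Index the three dose sets by $l$. Let $\varphi_l$ and $f_l$ be the characteristic functions of $X_1$ and $A$ given set $l$, and let $\eta$ be that of $U_1$. Then $\varphi_l=\eta f_l$. We work on an interval around zero where $\eta$ does not vanish.

The $f_l$ are entire and linearly independent, so their Wronskian has isolated zeros. The Wronskian of the $\varphi_l$ equals $\eta^3$ times that of the $f_l$. Hence the matrix with rows $(\varphi_l,\varphi_l',\varphi_l'')$ is invertible on a dense subset of the interval.

By independence and (3), for a function $a$ that does not depend on $l$,

$$E[X_2\exp(\mathrm isX_1)\mid l]=a(s)\varphi_l(s)-\mathrm i\rho\,\varphi_l'(s).$$

This identifies $\rho$. Next, $Z=(U_2-\rho U_1)+(R-\rho)A$, and the cross term in $Z^2$ has mean zero given $(U,A,D)$. Therefore

$$E[Z^2\exp(\mathrm isX_1)\mid l]=E\big[(U_2-\rho U_1)^2\exp(\mathrm isU_1)\big]f_l(s)-\omega^2\eta(s)f_l''(s).$$

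Substituting $f_l=\varphi_l/\eta$ gives, for a function $b$ that does not depend on $l$,

$$E[Z^2\exp(\mathrm isX_1)\mid l]=b(s)\varphi_l(s)+2\omega^2\frac{\eta'(s)}{\eta(s)}\varphi_l'(s)-\omega^2\varphi_l''(s).$$

Any two DGPs that generate the same data thus have the same $\omega^2$. If $\omega>0$, they also have the same $\eta'/\eta$ on a dense subset of a neighborhood of zero, and by continuity on the whole neighborhood. This identifies $\mu_1=-\mathrm i\eta'(0)$, and then $\mu_2=E[Z]+\rho\mu_1$. It also identifies $\eta$ near zero, and hence $E[\exp(\mathrm isA)\mid D]$ near zero. Since $A$ is bounded, this determines its distribution given $D$.

If $\omega=0$, replacing $(U,A)$ by $(U-c(1,\rho)',\,A+c)$, for any scalar $c$, leaves the data unchanged and changes the WAS.

For the last claim, let $A\in\{1,2\}$, with probabilities that vary with $D$. Let $R\sim\mathcal N(\rho,\omega^2)$ and $U\sim\mathcal N(\mu,I)$ be independent of each other and of $(A,D)$. Then

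$$X\mid A,D\ \sim\ \mathcal N\big(\mu+A(1,\rho)',\ \operatorname{diag}(1,\,1+\omega^2A^2)\big).$$

For small $c\ne0$, replace $A$ by $A+c$ and $\mu$ by $\mu-c(1,\rho)'$. Replace $\omega^2$ by $\omega_c^2=3\omega^2/(3+2c)$, and $\operatorname{Var}(U_2)$ by $1+\omega^2-\omega_c^2(1+c)^2$, which is positive. Both conditional normal distributions are unchanged, while the WAS changes. The distributions of $X_1$ across doses span a space of dimension two. ∎
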